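# Equivalence of Observable Operator Models from Their Joint Run

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article gives a short proof of Jaeger's characterization of minimal observable operator models (OOMs) of stationary, finite-valued processes: two such models are equivalent exactly when they differ by a change of coordinates which preserves internal sums. Both models are run on the same words. The resulting pairs of states span a subspace, and a single use of minimality shows that this subspace is the graph of the required mapping. The argument needs no canonical representation, no Hankel matrix and no infinite-dimensional space. The formula for the minimal dimension is derived afterwards. Short proofs are also given that every OOM has an equivalent diagonal form, and that some OOM is equivalent to no finite hidden Markov model (HMM).

**Zusammenfassung:** Zwei minimale OOMs stationärer, endlichwertiger Prozesse sind genau dann äquivalent, wenn sie durch einen summenerhaltenden Koordinatenwechsel auseinander hervorgehen. Für diesen Satz wird ein kurzer Beweis gegeben: Die gemeinsam erreichten Zustandspaare spannen bereits den Graphen der gesuchten Abbildung auf. Außerdem werden die Dimensionsformel, die Existenz einer Diagonalform und die Existenz eines OOMs ohne äquivalentes endliches HMM bewiesen.

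## 1 Introduction

An observable operator model describes a stochastic process by a starting vector and one matrix per observable symbol. Many models describe the same process. The main theorem of Jaeger's article [12, Propositions 13–16] says how they are related. The reachable part of any model maps linearly onto any equivalent minimal one, two equivalent minimal ones are isomorphic, and their dimension can be read off the process.

In the language of weighted automata this theorem goes back to Schützenberger [15] and Fliess [10] (for the translation, cf. [16]). The proofs known to me relate two models through a third object, built from the process and indexed by all words. That object is either a canonical model or the Hankel matrix (cf. [1], [3], [13]).

The first aim of this article is to obtain the isomorphism without a third object. Section 2 records one consequence of minimality, and section 3 derives the equivalence theorem from it. Section 4 adds the dimension formula. The second aim is to shorten the proofs of the two results by which [12] locates HMMs among OOMs (section 5). Section 6 compares the argument with earlier ones. No result from the literature is used in any proof.

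A small example shows the idea. A fair coin with faces $a,b$ has a one-dimensional model, with starting vector $1$ and operators $\tau_a=\tau_b=1/2$. It also has a two-dimensional model, which needlessly remembers the last toss:

$$\tilde\tau_a=\begin{pmatrix}1/2&1/2\\0&0\end{pmatrix},\qquad \tilde\tau_b=\begin{pmatrix}0&0\\1/2&1/2\end{pmatrix},\qquad \tilde w_0=\begin{pmatrix}1/2\\1/2\end{pmatrix}.$$

Let us try to map the first model to the second by matching the states reached after the same word. The word $a$ asks us to send $1/2$ to $(1/2,0)$, while the word $b$ asks us to send it to $(0,1/2)$. The attempt fails, but the discrepancy $(1/2,-1/2)$ is exactly the superfluous direction of the second model. Factoring it out gives a smaller model of the coin.

The general proof consists of the same two observations:

1. Matching the states of two equivalent models defines a linear *relation* which respects operators and internal sums.
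2. If this relation is not a surjective *mapping*, then the second model can be made smaller.

The relation itself is familiar as a linear bisimulation (cf. [5], [4], [14]). Here minimality is applied to it directly.

## 2 From OOMs to smaller OOMs

In this section we fix notation and note how a model can be shrunk.

Throughout, $\Sigma$ is a fixed finite alphabet, $\Sigma^*$ is the set of words over it, and $\varepsilon$ is the empty word. The *internal sum* $\sigma(v)$ of $v\in\mathbb R^k$ is the sum of its components. For operators $(\tau_a)_{a\in\Sigma}$ and a word $\bar c=c_1\ldots c_n$, we write $\tau_{\bar c}=\tau_{c_n}\cdots\tau_{c_1}$, with $\tau_\varepsilon=\mathrm{id}$. We put $\mu=\sum_a\tau_a$.

**Definition 1** *An* OOM *of dimension $k$ is a triple $\mathcal A=(\mathbb R^k,(\tau_a)_{a\in\Sigma},w_0)$, with linear operators $\tau_a$ on $\mathbb R^k$ and $w_0\in\mathbb R^k$, such that*

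$$\sigma\mu=\sigma,\qquad \mu w_0=w_0,\qquad \sigma(w_0)=1,\qquad P[\bar c]:=\sigma(\tau_{\bar c}w_0)\in[0,1]\ \text{ for all }\bar c\in\Sigma^*. \tag{1}$$

The numbers $P[\bar c]$ are the word probabilities of the stationary process $(X_t)$ generated by $\mathcal A$.

**Definition 2** *Two OOMs are* equivalent *if they have the same word probabilities. An OOM is* minimal *if no equivalent OOM has smaller dimension. A subspace is* invariant *if every $\tau_a$ maps it into itself. The invariant subspace spanned by the vectors $\tau_{\bar c}w_0$ is denoted by $\Gamma(\mathcal A)$.*

Every OOM is equivalent to a minimal one, since dimensions are natural numbers.

**Proposition 1** *Let $(\mathbb R^m,(\tau_a)_{a\in\Sigma},w_0)$ be a minimal OOM. Let $N\subseteq U$ be invariant subspaces such that $w_0\in U$ and $\sigma$ vanishes on $N$. Then $N=0$ and $U=\mathbb R^m$.*

**Proof.** The operators, the starting vector and the functional $\sigma$ pass to $U/N$, where they satisfy (1) with the same numbers $P[\bar c]$. Choose a basis of $U/N$ on which $\sigma$ is constantly 1: take the class $w$ of $w_0$ and the vectors $w+z$, where $z$ runs through a basis of the kernel of $\sigma$ in $U/N$. In these coordinates $\sigma$ is the internal sum, so we have an equivalent OOM. Minimality gives $\dim U-\dim N\ge m$. □

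## 3 On equivalent OOMs and their joint run

We now run two models side by side. The following proposition carries the whole argument.

**Proposition 2** *Let $\mathcal A=(\mathbb R^k,(\tau_a)_{a\in\Sigma},w_0)$ be any OOM, and let $\mathcal B=(\mathbb R^m,(\tilde\tau_a)_{a\in\Sigma},\tilde w_0)$ be an equivalent minimal OOM. Then there is a linear surjection $\varrho:\Gamma(\mathcal A)\to\mathbb R^m$ such that, for all $a\in\Sigma$ and all $v$ in its domain,*

$$\varrho(w_0)=\tilde w_0,\qquad \varrho(\tau_av)=\tilde\tau_a\varrho(v),\qquad \sigma(\varrho(v))=\sigma(v). \tag{2}$$

**Proof.** Let $W\subseteq\mathbb R^k\times\mathbb R^m$ be spanned by the pairs $(\tau_{\bar c}w_0,\tilde\tau_{\bar c}\tilde w_0)$, where $\bar c\in\Sigma^*$. Every $(v,\tilde v)\in W$ satisfies

$$(\tau_av,\tilde\tau_a\tilde v)\in W\qquad\text{and}\qquad\sigma(v)=\sigma(\tilde v), \tag{3}$$

because the spanning pairs do. By (3), the subspaces

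$$N=\{\tilde v\mid(0,\tilde v)\in W\}\ \subseteq\ U=\{\tilde v\mid (v,\tilde v)\in W\text{ for some }v\}$$

are invariant in $\mathcal B$, and $\sigma$ vanishes on $N$. Since $\tilde w_0\in U$, proposition 1 gives $N=0$ and $U=\mathbb R^m$. The first equation says that $W$ is the graph of a linear mapping $\varrho$ on its set of first components, which is $\Gamma(\mathcal A)$. The second says that $\varrho$ is surjective. Finally, (2) restates (3) and $(w_0,\tilde w_0)\in W$. □

This is Proposition 14 of [12]. Its counterpart, Proposition 15 there, is a direct calculation.

**Proposition 3** *Let $\mathcal A=(\mathbb R^k,(\tau_a)_{a\in\Sigma},w_0)$ be an OOM, and let $\varrho$ be a linear bijection of $\mathbb R^k$ with $\sigma\varrho=\sigma$. Then $(\mathbb R^k,(\varrho\tau_a\varrho^{-1})_{a\in\Sigma},\varrho w_0)$ is an OOM equivalent to $\mathcal A$.*

**Proof.** The new operators sum to $\varrho\mu\varrho^{-1}$. This mapping fixes $\varrho w_0$, and it preserves $\sigma$ because its three factors do. A word $\bar c$, possibly empty, receives the value $\sigma(\varrho\tau_{\bar c}w_0)=P[\bar c]$. □

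We arrive at the main theorem, Proposition 16 of [12].

**Proposition 4** *Two minimal OOMs $\mathcal A=(\mathbb R^k,(\tau_a)_{a\in\Sigma},w_0)$ and $\mathcal B=(\mathbb R^m,(\tilde\tau_a)_{a\in\Sigma},\tilde w_0)$ are equivalent iff some linear bijection $\varrho:\mathbb R^k\to\mathbb R^m$ satisfies (2).*

**Proof.** If they are equivalent, then $k=m$ by minimality. Proposition 2 maps the subspace $\Gamma(\mathcal A)$ of $\mathbb R^m$ onto $\mathbb R^m$. Hence $\Gamma(\mathcal A)=\mathbb R^m$, and the mapping is bijective. The converse is proposition 3. □

## 4 The dimension of a process

In [12], the minimal dimension is also expressed in terms of the process. In this section we recover that formula, which shows that our minimal OOMs are the "minimal-dimension" OOMs of [12].

**Definition 3** *For $\bar c\in\Sigma^*$, let $\mathfrak g_{\bar c}$ be the function $\bar d\mapsto P[\bar c\bar d]/P[\bar c]$ on $\Sigma^*$, or the zero function if $P[\bar c]=0$. Let $\mathfrak G$ be the span of these functions, and put $\dim(X_t):=\dim\mathfrak G$.*

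**Proposition 5** *If a minimal OOM $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in\Sigma},w_0)$ generates $(X_t)$, then $m=\dim(X_t)$.*

**Proof.** For $v\in U:=\Gamma(\mathcal A)$, let $\pi v$ be the function $\bar d\mapsto\sigma(\tau_{\bar d}v)$. Then $\pi(\tau_{\bar c}w_0)=P[\bar c]\,\mathfrak g_{\bar c}$. This includes the case $P[\bar c]=0$, since $0\le P[\bar c\bar d]\le P[\bar c]$. So $\pi$ maps $U$ linearly onto $\mathfrak G$. Its kernel $N$ is invariant because $(\pi\tau_av)(\bar d)=(\pi v)(a\bar d)$, and $\sigma$ vanishes on $N$ because $\sigma(v)=(\pi v)(\varepsilon)$. By proposition 1, $\pi$ is an isomorphism from $\mathbb R^m$ to $\mathfrak G$. □

Thus a process which has an OOM has one of dimension $\dim(X_t)$, and none of smaller dimension.

The conditioned continuation representation (CCR) of [12] comes out as a by-product. The operators $\mathfrak t_a:=\pi\tau_a\pi^{-1}$ send $\mathfrak g_{\bar c}$ to $P[a\mid\bar c]\,\mathfrak g_{\bar ca}$ whenever $P[\bar c]>0$, so they are the linear observable operators of the CCR. Moreover $\pi w_0=\mathfrak g_\varepsilon$, and $\pi$ turns $\sigma$ into evaluation at $\varepsilon$. By proposition 3, the CCR is therefore an OOM of $(X_t)$ in any coordinates which make this evaluation the internal sum. This is Proposition 13 of [12].

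## 5 From OOMs towards HMMs

This section is independent of sections 3 and 4. An OOM is *diagonal-form* if $\tau_a=\mu o_a$ for diagonal matrices $o_a$. A finite, stationary HMM is a diagonal-form OOM in which $\mu$, the $o_a$ and $w_0$ hold the transition, observation and starting probabilities. In particular, its $\tau_a$ and $w_0$ are non-negative. As in [12], we show that diagonal form does not restrict the class of processes, whereas non-negativity does.

For the first claim we store the next symbol in the state. This is the usual passage from outputs on transitions to outputs on states.

**Proposition 6** *Every OOM of dimension $k$ is equivalent to a diagonal-form OOM of dimension $k|\Sigma|$.*

**Proof.** Write the vectors of $\mathbb R^{k|\Sigma|}$ as families $(v_a)_{a\in\Sigma}$ of blocks from $\mathbb R^k$. Let $S$ add up the blocks, let the diagonal matrix $o_a$ set all blocks except block $a$ to zero, and put $Jv:=(\tau_av)_{a\in\Sigma}$. Then $\sigma S=\sigma$, $\sigma J=\sigma\mu=\sigma$, and $So_aJ=\tau_a$.

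Define $\tilde\tau_a:=JSo_a$ and $\tilde w_0:=Jw_0$. These operators sum to $\tilde\mu=JS$, so $\tilde\tau_a=\tilde\mu o_a$ and $\sigma\tilde\mu=\sigma$. From $\tilde\tau_aJ=J\tau_a$ we get $\tilde\mu\tilde w_0=J\mu w_0=\tilde w_0$ and $\sigma(\tilde\tau_{\bar c}\tilde w_0)=\sigma(J\tau_{\bar c}w_0)=P[\bar c]$. □

The second claim goes back to [11] and [7]. Those examples, like the one in [12], use a rotation through an irrational multiple of $2\pi$. An HMM is then excluded by Perron–Frobenius theory or by polyhedral cones (cf. [9]). Counting zero patterns is enough if one uses a counter instead.

**Proposition 7** *Over $\Sigma=\{a,b,r\}$, the operators*

$$\tau_a=\frac14\begin{pmatrix}1&0&0\\1&1&0\\0&2&1\end{pmatrix},\quad \tau_b=\frac14\begin{pmatrix}1&0&0\\-1&1&0\\2&-2&1\end{pmatrix},\quad \tau_r=\frac12\begin{pmatrix}0&1&1\\0&0&0\\0&0&0\end{pmatrix}$$

*and the vector $w_0=(1/2,0,1/2)$ form an OOM which is equivalent to no finite HMM.*

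**Proof.** The first three conditions in (1) can be read off $w_0$ and

$$\mu=\frac12\begin{pmatrix}1&1&1\\0&1&0\\1&0&1\end{pmatrix}.$$

For $n\in\mathbb Z$, put $x_n:=(1,n,n^2-n)$. Then $\sigma(x_n)=1+n^2$, and

$$w_0=\tfrac14(x_1+x_{-1}),\qquad\tau_ax_n=\tfrac14x_{n+1},\qquad\tau_bx_n=\tfrac14x_{n-1},\qquad\tau_rx_n=\tfrac{n^2}{2}x_0.$$

So every $\tau_{\bar c}w_0$ is a non-negative combination of the $x_n$, and $P[\bar c]\ge0$. The values of the words of length $l$ sum to $\sigma(\mu^lw_0)=1$, so $P[\bar c]\le1$. We thus have an OOM, and

$$P[r\,a^ib^j\,r]=\frac{(i-j)^2}{8\cdot4^{i+j}}\qquad(i,j\ge0). \tag{4}$$

Suppose that an equivalent OOM has non-negative operators $\tilde\tau_a,\tilde\tau_b,\tilde\tau_r$ and a non-negative starting vector $\tilde w_0$. Among the non-negative vectors $u_i:=\tilde\tau_{ra^i}\tilde w_0$, where $i\ge0$, two have their zeros in the same places, say $u_i$ and $u_j$ with $i\ne j$. The functional $\sigma\tilde\tau_{b^jr}$ has non-negative coefficients, so it vanishes on both or on neither. By (4), it vanishes on $u_j$ but not on $u_i$, a contradiction. □

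The obstruction is classical. Non-negative automata have regular support (cf. [6, section 2.3]), and a squared difference of letter counts is the textbook series which does not (cf. [3]). Models with two invertible operators and a reset also occur in [9]. Proposition 7 only fits these ideas into a stationary process with small rational entries.

## 6 Discussion

The theorems above are known, and the contribution is the route to propositions 2 and 4. The shortest earlier proofs that I know are of two kinds.

1. *Hankel factorization* (a succinct version is [13, Proposition 3.1 and Theorem 3.7]). A forward and a backward reduction show that each minimal model factors the infinite matrix $(P[\bar c\bar d])$ into two matrices of full rank. Comparing the factorizations yields $\varrho$. The operator identities are then obtained from the shifted matrices $(P[\bar ca\bar d])$ by cancelling factors on both sides.

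2. *A canonical model* ([12], and in the setting of automata [3] and [4]). One equips a space of functions on $\Sigma^*$ with operators and shows that it contains a model of the process. One maps each given model into this space and checks that the mappings respect the structure. For a minimal model the mapping is shown to be a bijection onto the canonical one. Finally one mapping is composed with the inverse of the other.

The proof in section 3 uses one subspace of $\mathbb R^{k+m}$ and one dimension inequality. It never divides a word into a past and a future, and it needs no notion of observability. The identities (2) require no separate calculation, because they hold for $W$ by construction, before $W$ is known to be a graph.

This saving concerns the equivalence theorem. The dimension formula speaks about $\mathfrak G$, and its proof in section 4 uses the customary mapping $\pi$, although it needs no operators on $\mathfrak G$. When that formula is counted in, the total length is close to that of a tightly written proof of the second kind.

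The ingredients are old. Proposition 1 is the reduction of [15] with its two steps taken at once. Passing from $W$ to $U/N$ is the device of Goursat's lemma. Joining two equivalent automata through a common one is the method of [2] and [8]. Up to a sign, $W$ is also the space computed by the standard equivalence test (cf. [13, section 2]), so for two equivalent minimal models that test has already found the isomorphism. I have not seen the theorem proved by applying minimality directly to this space, though an argument so short may have been noticed before.
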